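# Three adaptive rates for testing the components of mixtures that need not be identifiable

Claude

*Autonomous unpublished manuscript*

**Summary:** Two independent samples of size $n$ are drawn from mixtures of $M$ bounded densities on $[0,1]$ with known mixing-weights, and one asks whether they can have the same components. Earlier minimax results require invertible Gram matrices of weights. We allow any ranks, keeping $M$ and the two ranges fixed and the non-zero eigenvalues bounded below. The alternatives lie in Besov balls of large enough radius and unknown smoothness $s\in[s_\star,s^\star]\subset(0,\infty)$. Unless the hypothesis has no observable consequence, we prove that the adaptive minimax rate of testing is always one of
$$\big(n/\sqrt{\ln\ln n}\big)^{-\frac{2s}{4s+1}},\qquad (n\ln^3n)^{-\frac{s}{2s+1}},\qquad (n\ln n)^{-\frac{s}{2s+1}},$$
and we determine which one applies. For weights in general position, it depends only on $M$ and the two ranks. In the last two cases adaptation is free, but no test beats chance if only the differences of the components are assumed smooth.

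**Key words:** Adaptation, Besov spaces, comparison of experiments, minimax testing, mixture models, partial identification.

*Mathematics Subject Classification:* 62G10, 62G20, 62B15.

## 1 Introduction

In many surveys the subpopulation to which an individual belongs is not recorded, although its probabilities are known from a census or a screening test. Two samples of this kind may differ merely because they mix the subpopulations in different proportions. The homogeneity problem is to decide whether the proportions explain everything.

For $M=1$, the minimax theory is due to Butucea and Tribouley [6]. Autin and Pouet [1] treated $M$ components, with possibly different weights in the two samples, and found the rate $n^{-2s/(4s+1)}$. In [2] they proved, for equal weights and $s>1/4$, that ignorance of $s$ replaces $n$ by $n/\sqrt{\ln\ln n}$. Both papers assume that the Gram matrices of the weights are invertible, and their bounds deteriorate as the smallest eigenvalue decreases. This assumption fails whenever a sample has fewer strata than there are components. In particular, it fails for every ordinary mixture with constant weights and $M\ge2$.

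This paper solves the problem without invertibility. The components may then be unidentifiable, yet the hypothesis generally remains testable. It says that the observed laws are a garbling, in the sense of Blackwell [4], of the finite experiment formed by the weights. This imposes linear equations, pointwise inequalities and integral inequalities. We show that the rate is set by the last of these three kinds of constraint that is not redundant. For weights in general position, with Gram matrices of ranks $M_1$ and $M_2$, the answer is as follows.

| Ranks | Common components are identified by | Adaptive minimax rate |
|---|---|---|
| $\max(M_1,M_2)=M$ | one of the samples | $(n/\sqrt{\ln\ln n})^{-2s/(4s+1)}$ |
| $\max(M_1,M_2)<M\le M_1+M_2$ | the pooled samples only | $(n\ln^3n)^{-s/(2s+1)}$ |
| $M_1+M_2<M$ | not even the pooled samples | $(n\ln n)^{-s/(2s+1)}$ |

Weights in special position produce no further rate. On $[0,1]$, the first case extends the result of [2] to unequal weights and all $s>0$. As in [2], the null hypothesis carries no smoothness assumption.

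The closest results to the last two cases concern particular hypotheses in Gaussian models. Juditsky and Nemirovski [12] obtained the rate for testing positivity up to a logarithmic factor. For an orthant, Blanchard, Carpentier and Gutzeit [5] proved a lower bound with the power of the logarithm that underlies our second rate, and an upper bound without it. Our third rate is that of estimating an $\mathbb L_1$-norm; see Lepski, Nemirovski and Spokoiny [15] and Han, Jiao and Mukherjee [10], and Kania et al. [14] for the related tolerant tests.

From these papers and from Cai and Low [7] we take moment matching and the unbiased estimation of polynomials of logarithmic degree. Our use of a Chebyshev polynomial near an endpoint is in the spirit of Wu and Yang [18]. What is new is the classification, with matching bounds for every design covered. This requires one-sided statistics that are valid for rough null densities while exploiting any smoothness of the alternative. It also requires least favorable families that exist in every design of a given type.

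Section 2 defines the problem and the three types of design. The test is built in Section 3. Section 4 contains the upper bound (Theorem 1), the lower bound (Theorem 2) and the impossibility result (Theorem 3). Auxiliary results are proved in Section 5.

## 2 Set-up and testing problem

We observe independent variables $Y_1,\dots,Y_n,Z_1,\dots,Z_n$ in $[0,1]$ with densities
$$f_i=\sum_{l=1}^M\omega_l(i)p_l,\qquad g_i=\sum_{l=1}^M\sigma_l(i)q_l .$$
The mixing-weights $\omega(i),\sigma(i)$ are known probability vectors and may depend on $n$. The vectors of densities $p=(p_l)$ and $q=(q_l)$ are unknown. Put
$$\Gamma_1=\frac1n\sum_i\omega(i)\omega(i)^{\top},\qquad \Gamma_2=\frac1n\sum_i\sigma(i)\sigma(i)^{\top}.$$

**Assumption 1.** *The number $M$ and the ranges $E_1,E_2$ of $\Gamma_1,\Gamma_2$ do not depend on $n$. The non-zero eigenvalues of both matrices are at least $K\in(0,1)$. Each index $l$ has positive weight for at least one of the $2n$ observations.*

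The conditions on the Gram matrices hold, for instance, when each sample consists of fixed strata whose proportions are bounded below. We write $M_1=\dim E_1$ and $M_2=\dim E_2$.

Consider the screening example of [2], but suppose that one group is recruited among patients with a positive test and the other among patients with a negative test. Then
$$f=0.4\,p_1+0.6\,p_2,\qquad g=0.11\,q_1+0.89\,q_2 .$$
Both Gram matrices are singular, and homogeneity implies no linear relation between $f$ and $g$. Common components nevertheless exist if and only if $\frac{11}{40}f\le g\le\frac{89}{60}f$.

In general, let $P_1,P_2$ be the orthogonal projections onto $E_1,E_2$. For $v,v'\in\mathbb R^M$ define
$$V(v,v')=(P_1v,P_2v'),\qquad Uv=V(v,v),\qquad L=U\mathbb R^M,\qquad \mathcal C=U\mathbb R_+^M,\qquad e=U\mathbf 1,$$
where $\mathbf 1$ denotes a vector of ones. The point $e$ is interior to the cone $\mathcal C$ in $L$. By the last part of Assumption 1, $Uv\ne0$ for non-zero $v\ge0$. Hence $\mathcal C$ is pointed and
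$$|v|\lesssim|Uv|\qquad(v\in\mathbb R_+^M).\tag{2.1}$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $M,E_1,E_2,K$ and on the parameters $R,s_\star,s^\star$ introduced below.

Call the pooled observations $X_1,\dots,X_{2n}$. Their weight vectors $w_i\in\mathbb R^{2M}$ have the form $(\omega(\cdot),0)$ or $(0,\sigma(\cdot))$. With
$$r=(p,q),\qquad F=Vr,$$
the density of $X_i$ is $\langle w_i,r\rangle=\langle w_i,F\rangle$. Thus $F$ is exactly the identifiable part of $(p,q)$.

Let $\mathcal M$ be the set of all such $F$, and let $\mathcal M_0$ be the set of those that can be written $Up$ for a vector of densities $p$. Let $\mathcal M_L$ and $\mathcal M_{\mathcal C}$ consist of the $F\in\mathcal M$ with values almost everywhere in $L$ and in $\mathcal C$, respectively. Then
$$\mathcal M_0\subset\mathcal M_{\mathcal C}\subset\mathcal M_L\subset\mathcal M .$$

**Definition 2.1.** *The type of the design and its rate $\rho_n(s)$ are given by*

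- *type I: $\mathcal M_0=\mathcal M_L\neq\mathcal M$, with $\rho^{\rm I}_n(s)=(n/\sqrt{\ln\ln n})^{-2s/(4s+1)}$;*
- *type II: $\mathcal M_0=\mathcal M_{\mathcal C}\ne\mathcal M_L$, with $\rho^{\rm II}_n(s)=(n\ln^3n)^{-s/(2s+1)}$;*
- *type III: $\mathcal M_0\ne\mathcal M_{\mathcal C}$, with $\rho^{\rm III}_n(s)=(n\ln n)^{-s/(2s+1)}$.*

The only other possibility is $\mathcal M_0=\mathcal M$. There is then nothing to test, and we exclude this case.

We say that the weights are in *general position* if any $M_1$ columns of $P_1$, any $M_2$ columns of $P_2$, and any $\min(M,M_1+M_2)$ columns of $U$ are linearly independent. This holds for almost every choice of $M_1$ and $M_2$ probability vectors spanning $E_1$ and $E_2$.

**Proposition 2.1.**

1. *If one of $E_1,E_2$ contains the other, the type is I.*
2. *In general position, the type is I if $\max(M_1,M_2)=M$, II if $\max(M_1,M_2)<M\le M_1+M_2$, and III if $M_1+M_2<M$.*
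3. *If the weights are positive and constant within each sample, the type is I, II or III according as the ratios $\sigma_l/\omega_l$ take one, two, or at least three values.*

The proof is given at the end of Section 5. Two familiar problems are special cases with constant weights.

- For $\omega=(a,1-a)$ and $\sigma=(1-a,a)$ with $\frac12<a<1$, homogeneity means that neither density exceeds $a/(1-a)$ times the other. This is the constraint of pure differential privacy (see [13]), and it is of type II.
- For $\omega=(1-a,a,0)$ and $\sigma=(1-a,0,a)$ with $0<a<1$, homogeneity means $\frac12\|f-g\|_1\le a$. This is tolerant testing, and it is of type III.

Fix $R\ge1$ and $0<s_\star<s^\star$, and put $m=\lfloor s^\star\rfloor+1$. The ball $\mathcal B^s_{2,\infty}(R)$ consists of the scalar or vector functions whose $m$-th difference of step $t$ has $\mathbb L_2[0,1-mt]$-norm at most $Rt^s$, for all $0<t<1/m$.

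Let $\mathcal I_j$ be the set of dyadic intervals of length $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree less than $m$ on each of them. We recall from [9] that
$$\|G-\Pi_jG\|_2\lesssim2^{-js}\qquad\big(G\in\mathcal B^s_{2,\infty}(R),\ j\ge0\big).\tag{2.2}$$

Write $d_1(F)$ and $d_2(F)$ for the $\mathbb L_1$- and $\mathbb L_2$-distances from $F$ to $\mathcal M_0$, so that $d_1\le d_2$. If both Gram matrices are invertible, then $d_2(F)=\|p-q\|_2/\sqrt2$, which is equivalent to the separation used in [1, 2].

**Definition 2.2.** *Let $\Theta(R)$ be the set of pairs $(p,q)$ whose components are bounded by $R$. We test*
$$\Theta_0(R)=\{(p,q)\in\Theta(R):p=q\}$$
*against $\Theta_1^\star(R,C)=\bigcup_{s\in[s_\star,s^\star]}\Theta_1(R,C,s)$, where*
$$\Theta_1(R,C,s)=\big\{(p,q)\in\Theta(R):F\in\mathcal B^s_{2,\infty}(R),\ d_2(F)\ge C\rho_n(s)\big\}.$$
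*The total error of a test $\Delta$ against a set $\Theta_1$ is*
$$\gamma_n(\Delta,\Theta_1)=\sup_{\Theta_0(R)}\mathbb P_{p,q}(\Delta=1)+\sup_{\Theta_1}\mathbb P_{p,q}(\Delta=0).$$

## 3 Adaptive test procedure $\Delta^\star$

Let $Q$ be the orthogonal projection onto $L^\perp$. Choose a finite set $\mathcal N$ of unit vectors of $L$ such that $\mathcal C=\{y\in L:\langle\nu,y\rangle\ge0\text{ for all }\nu\in\mathcal N\}$. Lemma 1 provides a finite family $\mathcal H$ of convex piecewise linear functions and numbers $\beta_h$ such that $F\in\mathcal M$ belongs to $\mathcal M_0$ exactly when
$$\Phi_1=\|QF\|_2,\qquad \Phi_2=\max_{\nu\in\mathcal N}\|\langle\nu,F\rangle_-\|_2,\qquad \Phi_3=\max_{h\in\mathcal H}\Big(\int h(F)-\beta_h\Big)_+$$
all vanish. We build one test for each of these quantities.

Throughout, $n$ is large. Without trying to optimize constants, we set
$$d=2Mm,\qquad\eta=\frac1{2m+1},\qquad c_1=\frac{8R}K,\qquad C_0=\big(144(9+d)\big)^d,$$
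$$B=6mc_1\sqrt{\frac{\ln n}n},\qquad D=\Big\lfloor\frac{\eta\ln n}{2\ln C_0}\Big\rfloor,\qquad \mathcal J_n=\Big\{j:n^\eta\le2^j\le\frac n{\ln n}\Big\}.$$

Split the pooled sample into two large blocks, each of share $\varpi=1/3$, and $dD+1$ small blocks, each of share $\varpi=1/(3(dD+1))$. By Lemma 3, this can be done so that the matrix $G=\sum_{i\in\text{block}}w_iw_i^\top$ of every block satisfies $G\succeq\frac12\varpi KnV$.

**Definition 3.1.** *[Inverse mixing-weights.] For $i$ in a block, let $a_i=G^+w_i$, where $G^+$ is the pseudo-inverse. For $\varphi:[0,1]\to\mathbb R^{2M}$, the block estimate of $\langle F,\varphi\rangle=\int\langle F(x),\varphi(x)\rangle dx$ is*
$$\sum_{i\in\text{block}}\langle a_i,\varphi(X_i)\rangle .$$
*It is denoted $\tilde F_1(\varphi),\tilde F_2(\varphi)$ for the large blocks and $\hat F_0(\varphi),\dots,\hat F_{dD}(\varphi)$ for the small ones.*

These are the weights of Maiboroda [16] with a pseudo-inverse in place of the inverse. Since $\sum a_iw_i^\top=V$ and $\sum a_ia_i^\top=G^+$, each block estimate is unbiased, and on $\Theta(R)$
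$$\text{its variance is at most }\frac{2R\|\varphi\|_2^2}{\varpi Kn},\qquad |a_i|\le\frac2{\varpi Kn}.\tag{3.1}$$

For a polynomial $P(x)=\sum_{t\le D}b_tx^t$, put
$$P^\circ(x_1,\dots,x_D)=\sum_{t\le D}b_t\,x_1\cdots x_t .$$
If the arguments are independent with common mean $x$, then $P^\circ$ has mean $P(x)$.

**The linear constraints.** Let $k_j$ be the kernel of $\Pi_j$, and let $x_n=2\ln\ln n$. Summing over the first large block, put $\tilde G_j=\sum_ik_j(X_i,\cdot)\,Qa_i$. Define
$$T_j=\tilde F_2(\tilde G_j),\qquad t_j=c_1\Big(\|\tilde G_j\|_2\sqrt{x_n/n}+\|\tilde G_j\|_\infty\,x_n/n\Big).$$
The test $\Delta_1$ rejects if $T_j>t_j$ for some $j\ge0$ with $2^j\le n^2$.

**The pointwise inequalities.** For $\nu\in\mathcal N$ and $I\in\mathcal I_j$, let $\theta_I=\langle F,2^{j/2}\nu1_I\rangle$. Let $\tilde\theta_I$ and $\hat\theta_{I,b}$ be its estimates by $\tilde F_1$ and $\hat F_b$. With $\mathcal T_D$ the Chebyshev polynomial of degree $D$, define
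$$S_{j,\nu}=2^{-j}\sum_{I\in\mathcal I_j}1_{\{\tilde\theta_I\le B\}}\ \mathcal T_D^\circ\Big(1-\frac{\hat\theta_{I,1}}B,\dots,1-\frac{\hat\theta_{I,D}}B\Big).$$
The test $\Delta_2$ rejects if, for some $\nu$ and some $j\in\mathcal J_n$, either $S_{j,\nu}>2$ or $\min_{I\in\mathcal I_j}\tilde\theta_I<-B$. Only local averages are used here, because they remain non-negative under the null hypothesis however rough the densities are.

**The integral inequalities.** Lemma 4 gives points $x_1,\dots,x_{2D}\in[-1,1]$ and a partition of unity on $[-1,1]$ by polynomials $\chi_1,\dots,\chi_{2D}$ of degree at most $D$. Each $h\in\mathcal H$ is a maximum of finitely many linear forms $\langle\lambda,\cdot\rangle$ with $|\lambda|\le1$. Let $\partial h(y)$ be the first $\lambda$ that attains this maximum at $y$.

For $I\in\mathcal I_j$, let $(\phi_{I,\alpha})_{\alpha\le d}$ be the orthonormal Legendre basis of the $\mathbb R^{2M}$-valued polynomials of degree less than $m$ on $I$. For $k\in\{1,\dots,2D\}^d$, define a local candidate for $F$ and the corresponding subgradient of $h$:
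$$F_{I,k}=\sum_\alpha\big(\tilde F_1(\phi_{I,\alpha})+Bx_{k_\alpha}\big)\phi_{I,\alpha},\qquad\lambda_{I,k}=\partial h(F_{I,k})\,1_I .$$
Let $\lambda_I$ maximize $\tilde F_2$ among the $\lambda_{I,k}$. We replace the clearly inferior candidates by setting
$$\lambda^*_{I,k}=\begin{cases}\lambda_{I,k}&\text{if }\tilde F_2(\lambda_{I,k})\ge\tilde F_2(\lambda_I)-2B2^{-j/2},\\ \lambda_I&\text{otherwise.}\end{cases}$$
Finally, put
$$\hat\chi_{I,k}=\prod_{\alpha=1}^d\chi^\circ_{k_\alpha}\bigg(\Big(\frac{\hat F_b(\phi_{I,\alpha})-\tilde F_1(\phi_{I,\alpha})}B\Big)_{(\alpha-1)D<b\le\alpha D}\bigg),\qquad H_{j,h}=\sum_{I\in\mathcal I_j}\sum_k\hat\chi_{I,k}\,\hat F_0(\lambda^*_{I,k}).$$
Let $\epsilon_j=\sqrt{2^j/(n\ln n)}$. The test $\Delta_3$ rejects if $H_{j,h}>\beta_h+\epsilon_j$ for some $h\in\mathcal H$ and $j\in\mathcal J_n$.

**Definition 3.2.** *[Adaptive test.] The test $\Delta^\star$ is $\Delta_1$ in type I, $\max(\Delta_1,\Delta_2)$ in type II, and $\max(\Delta_1,\Delta_2,\Delta_3)$ in type III.*

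## 4 Adaptive minimax optimality of $\Delta^\star$

**Theorem 1** (Upper bound)**.** *Under Assumption 1, for every $R\ge1$ there is $C^\star$ such that, for $C\ge C^\star$,*
$$\lim_{n\to\infty}\gamma_n\big(\Delta^\star,\Theta_1^\star(R,C)\big)=0 .$$
*In type I, this remains true if the condition $F\in\mathcal B^s_{2,\infty}(R)$ is replaced by $p-q\in\mathcal B^s_{2,\infty}(R)$.*

*Proof.* We treat the two errors in two propositions. In both we work on the event described in Lemma 5, whose probability tends to one uniformly on $\Theta(R)$.

**Proposition 4.1.** *The first-type errors of $\Delta_1,\Delta_2,\Delta_3$ tend to zero uniformly on $\Theta_0(R)$.*

*Proof.* Since $QF=0$, Lemma 5(a) gives $T_j\le t_j$ for all $j$.

Next, all $\theta_I$ are non-negative. By Lemma 5(b), no $\tilde\theta_I$ is below $-B$, and $\tilde\theta_I\le B$ implies $1-\theta_I/B\in[-1,1]$. As $|\mathcal T_D|\le1$ on this interval, the same lemma gives $S_{j,\nu}\le2$.

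Finally, $\int h(F)\le\beta_h$, so Lemma 5(c) gives $H_{j,h}\le\beta_h+\epsilon_j$. □

**Proposition 4.2.** *There is $C'$ such that, with probability tending to one uniformly in $s\in[s_\star,s^\star]$ and $(p,q)\in\Theta(R)$:*

1. *$\Delta_1$ rejects if $QF\in\mathcal B^s_{2,\infty}(R)$ and $\Phi_1\ge C'\rho_n^{\rm I}(s)$;*
2. *$\Delta_2$ rejects if $F\in\mathcal B^s_{2,\infty}(R)$ and $\Phi_2\ge C'\rho_n^{\rm II}(s)$;*
3. *$\Delta_3$ rejects if $F\in\mathcal B^s_{2,\infty}(R)$ and $\Phi_3\ge C'\rho_n^{\rm III}(s)$.*

*Proof.* (1) Write $\rho=\rho_n^{\rm I}(s)$ and take $2^j\asymp(n/\sqrt{x_n})^{2/(4s+1)}$. Then $2^{-2js}\asymp\sqrt{2^jx_n}/n\asymp\rho^2$. Put $\mu=\|\Pi_jQF\|_2$, so that $\mu\ge\Phi_1-O(\rho)$ by (2.2). We use three further bounds, each holding with probability tending to one.

First, $\langle QF,\tilde G_j\rangle=\tilde F_1(\Pi_jQF)\ge\mu^2-\mu\sqrt{x_n/n}$ by Chebyshev's inequality and (3.1).

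Second, $\tilde G_j-\Pi_jQF$ is a sum of independent centered vectors $\xi_i$ in a space of dimension $d2^j$. They satisfy $\|\xi_i\|_2\lesssim2^{j/2}/n$, and their total covariance $\Sigma$ has operator norm $O(1/n)$. The squared norm of the sum therefore has mean $O(2^j/n)$ and variance at most
$$\sum_i\mathbb E\|\xi_i\|_2^4+2\operatorname{tr}\Sigma^2\lesssim 4^j/n^3+2^j/n^2=o(4^j/n^2).$$
Hence $\|\tilde G_j\|_2\lesssim\mu+\sqrt{2^j/n}$.

Third, by Bernstein's inequality, every $I\in\mathcal I_j$ contains $O(n2^{-j}+\ln n)$ observations. Hence $\|\tilde G_j\|_\infty\lesssim1+2^j\ln n/n$.

Since $n^\eta\le2^j\lesssim n^{2/(4s_\star+1)}$, we have $x_n/n+x_n2^j\ln n/n^2=o(\rho^2)$. Thus $t_j\lesssim\mu\rho+\rho^2$. Lemma 5(a) now yields $T_j-t_j\ge\mu^2-O(\mu\rho+\rho^2)$, which is positive when $C'$ is large.

(2) Suppose that $\Delta_2$ accepts. Fix $\nu\in\mathcal N$ and $k\in\mathcal J_n$. By Lemma 5(b), $\bar S_{k,\nu}\le3$. Every interval with $\theta_I<0$ is counted in this average, and every other term is at least $-1$. Therefore
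$$2^{-k}\sum_{I\in\mathcal I_k:\ \theta_I<0}\mathcal T_D\big(1+(\theta_I)_-/B\big)\le4 .$$
All derivatives of $\mathcal T_D$ at $1$ are non-negative, and $\mathcal T_D^{(u)}(1)=\prod_{i=0}^{u-1}(D^2-i^2)/(2i+1)$. With $u=2m+3$, this gives $\mathcal T_D(1+x)\gtrsim(D^2x)^u$ for $x\ge0$. Consequently
$$2^{-k}\sum_{I\in\mathcal I_k}(\theta_I)_-^u\lesssim(B/D^2)^u\qquad(k\in\mathcal J_n).$$
Take $2^j\asymp(n\ln^3n)^{1/(2s+1)}$. For large $n$, all levels between $j$ and $(1+s)j$ belong to $\mathcal J_n$. Lemma 6, applied to $\theta=\langle\nu,F\rangle$, gives
$$\Phi_2\lesssim2^{-js}+2^{j/2}B/D^2\asymp\rho_n^{\rm II}(s).$$

(3) Take $2^j\asymp(n\ln n)^{1/(2s+1)}$, so that $j\in\mathcal J_n$. If $\Delta_3$ accepts, Lemma 5(c) and (2.2) give $\Phi_3\lesssim\epsilon_j+2^{-js}\asymp\rho_n^{\rm III}(s)$. □

By Lemma 2, $d_2(F)$ is at most a constant times $\Phi_1$ in type I, $\Phi_1+\Phi_2$ in type II, and $\Phi_1+\Phi_2+\Phi_3$ in type III. Moreover, $\rho_n^{\rm I}\le\rho_n^{\rm II}\le\rho_n^{\rm III}$ on $[s_\star,s^\star]$ for large $n$. For large $C$, every alternative is therefore detected by one of the tests that make up $\Delta^\star$. The last assertion of the theorem follows from $QF=QV(p-q,0)$. □

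The next theorem shows that none of the three rates can be improved, in any design of the corresponding type.

**Theorem 2** (Lower bound)**.** *Under Assumption 1, there are $R_0$ and $c_0>0$ such that, for $R\ge R_0$ and $0<C\le c_0$,*
$$\lim_{n\to\infty}\inf_\Delta\gamma_n\big(\Delta,\Theta_1^\star(R,C)\big)=1 .$$
*This remains true with $d_1$ in place of $d_2$. In types II and III, it also holds with $\Theta_1(R,C,s)$ in place of $\Theta_1^\star(R,C)$, for each single $s\in[s_\star,s^\star]$.*

**Remark 4.1.** The rates are thus the same for $\mathbb L_1$- and $\mathbb L_2$-separation, and in types II and III knowing $s$ does not help. The constants depend on the design. We do not describe the transition between types that may occur when a non-zero eigenvalue tends to zero with $n$.

*Proof.* It suffices to find two priors that give mass $1-o(1)$ to the respective hypotheses and whose mixtures are at total variation distance $o(1)$. The law of the data depends only on $F$. By (2.1), a bounded $F\in\mathcal M_0$ comes from a point of $\Theta_0(R)$ once $R$ is large enough. No constant in this proof depends on $R$.

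Our perturbations $\xi$ are sums of disjointly supported smooth bumps at scale $2^{-j}$, so that $\|\xi^{(m)}\|_2\lesssim2^{jm}\|\xi\|_2$. The $m$-th difference of step $t$ then has norm $O(\min(1,2^jt)^m\|\xi\|_2)$. Hence
$$\xi\in\mathcal B^s_{2,\infty}\big(O(2^{js}\|\xi\|_2)\big).\tag{4.1}$$

*Type I.* We randomize the level, as in Spokoiny [17]. Since $\mathcal M_L\ne\mathcal M$, there is a unit vector $\zeta$ with $QV\zeta\ne0$. Let $\mathcal S$ be the set of integers $j$ such that $2^j=(n/\sqrt{\ln\ln n})^{2/(4s_j+1)}$ for some $s_j\in[s_\star,s^\star]$. It has $\asymp\ln n$ elements.

Take a compactly supported orthonormal wavelet of class $C^m$ [8]. At each level $j\in\mathcal S$, keep $\asymp2^j$, and at most $2^j$, functions $\psi_{jk}$ with disjoint supports in $[0,1]$. Under the null hypothesis let $r=\mathbf 1$. Under the alternative, draw $j$ uniformly in $\mathcal S$ and independent signs $z_k$, and put
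$$r=\mathbf 1+\zeta\xi,\qquad\xi=b_j\sum_kz_k\psi_{jk},\qquad b_j^4=\frac{\ln\ln n}{4n^22^j}.$$
Then $\|\xi\|_1\asymp\|\xi\|_\infty\asymp2^{-js_j}=\rho_n^{\rm I}(s_j)$ and $d_1(F)\ge|QV\zeta|\,\|\xi\|_1$. By (4.1), this prior is carried by the alternative.

Under the null hypothesis, the product of the likelihood ratios of $\xi$ and $\xi'$ has mean
$$\prod_i\big(1+\langle w_i,\zeta\rangle^2\langle\xi,\xi'\rangle\big)\le\exp\big(W\langle\xi,\xi'\rangle\big),\qquad W=\sum_i\langle w_i,\zeta\rangle^2\le2n .$$
This bound equals one for different levels. For equal levels, its average over the signs is at most $\exp(2n^22^jb_j^4)=\sqrt{\ln n}$. The chi-square divergence is therefore at most $\sqrt{\ln n}/|\mathcal S|\to0$.

*Common scheme for types II and III.* Let $\kappa=2$ in type II and $\kappa=1$ in type III. In the rest of this proof, $D$ denotes $\lceil2\ln n\rceil$, and
$$\delta=D^{-\kappa},\qquad2^j\asymp(n\ln^{2\kappa-1}n)^{1/(2s+1)},\qquad\varepsilon^2=c\,2^j\ln n/n,$$
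with $c$ a small constant. Thus $\varepsilon\to0$ and $\varepsilon\delta\asymp2^{-js}\asymp\rho_n(s)$. We shall take
$$r=r^0+\varepsilon\sum_kz_k\psi_k,\tag{4.2}$$
with a smooth base $r^0$ and $\asymp2^j$ bumps $\psi_k$ satisfying the hypotheses of Lemma 7. The $z_k$ are independent, with the law $\mu_0$ or $\mu_1$ given by Lemma 4(b) for this $\kappa$.

For small $c$, Lemma 7 bounds the total variation distance by $2^j\sum_{t>D}\exp(-t)\to0$. Averages of $z_k^2$, $|z_k|$ or $(z_k)_-$ over $\asymp2^j$ indices differ from their means by $O_P(2^{-j/2})=o_P(\delta^2)$. With probability tending to one, the perturbation in (4.2) thus has $\mathbb L_2$-norm $O(\varepsilon\delta)$, and (4.1) gives $F\in\mathcal B^s_{2,\infty}(R_0)$.

It remains to choose $r^0$ and $\psi_k$ so that, with probability tending to one,
$$F\in\mathcal M_0\ \text{ under }\mu_0,\qquad d_1(F)\gtrsim\varepsilon\delta\ \text{ under }\mu_1.\tag{4.3}$$

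*Type II.* Since $\mathcal M_{\mathcal C}\ne\mathcal M_L$, there is $\bar r\in\mathbb R_+^{2M}$ with $V\bar r\in L\setminus\mathcal C$. The segment from $e$ to $V\bar r$ leaves $\mathcal C$ at a point $y^*=e+t^*(V\bar r-e)$, where $0<t^*<1$. Some $\nu\in\mathcal N$ satisfies $\langle\nu,y^*\rangle=0<\langle\nu,e\rangle$.

Fix a small $b>0$ and a sufficiently short dyadic interval $A\subset(0,\frac12)$. There is a smooth function $t:[0,1]\to[-b,t^*]$ with zero integral, equal to $t^*$ on $A$ and to $0$ on $[\frac12,1]$. Put
$$r^0(x)=\mathbf 1+t(x)(\bar r-\mathbf 1).$$
For small $b$, its components are densities bounded away from zero, and $Vr^0$ takes values in $\mathcal C$.

Fix a non-zero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$. For each interval $[k2^{-j},(k+1)2^{-j})\subset A$, set
$$\psi_k(x)=\big[\varphi(2^jx-k)-\varphi(2^j(x-\tfrac12)-k)\big]\mathbf 1 .$$
On this interval $F=y^*+\varepsilon z_k\varphi(2^jx-k)\,e$, while on $[\frac12,1]$ the function $F$ is a positive multiple of $e$.

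Under $\mu_0$, all $z_k$ are non-negative, so $F\in\mathcal M_{\mathcal C}=\mathcal M_0$. Under $\mu_1$, with probability tending to one,
$$d_1(F)\ge\int\langle\nu,F\rangle_-\gtrsim\varepsilon2^{-j}\sum_k(z_k)_-\gtrsim\varepsilon\delta .$$
This proves (4.3).

*Type III.* We need a base near the boundary of $\mathcal M_0$ at which an active constraint has a kink. We arrange for every constraint to have one.

Take $V\bar r\in\mathcal M_{\mathcal C}\setminus\mathcal M_0$, where $\bar r$ is now a vector of densities. By Lemma 1, it violates some inequality $\int h(F)\le\beta_h$. Rescaling these densities to $[\frac18,\frac38]$ leaves every $\int h(V\bar r)$ unchanged, by homogeneity. Mollifying them preserves membership in $\mathcal M_{\mathcal C}$ and changes these integrals arbitrarily little. We may therefore assume that $\bar r\in C_c^\infty(0,\frac12)$.

No $h\in\mathcal H$ is linear on $\mathcal C$. Hence, for each $h$, there are an interior point $Uv_h$ of $\mathcal C$ and a direction $U\zeta_h$ along which $h$ has a kink at that point. As the point is interior, all coordinates of $v_h$ can be taken positive.

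Choose short separated dyadic intervals $A_h\subset(\frac12,1)$, and a vector $p^\sharp$ of densities in $C_c^\infty(\frac12,1)$ equal to $v_h$ on $A_h$. Let $\varphi_0\in C_c^\infty(0,\frac12)$ be a density. For $t\in[0,1]$, put
$$r_t=(1-b)\big(t\bar r+(1-t)\varphi_0\mathbf 1\big)+b\,(p^\sharp,p^\sharp),\qquad F_t=Vr_t\in\mathcal M_{\mathcal C}.$$
Fix $b>0$ so small that $F_1$ still violates a constraint. At $t=0$, all constraints hold strictly, because
$$\int h(F_0)=(1-b)h(e)+b\int h(Up^\sharp)<\beta_h .$$

Let $\varphi\in C_c^\infty(0,1)$ be non-zero with zero integral. For each interval of level $j$ in $A_h$, set $\psi_k=(\zeta_h,\zeta_h)\varphi(2^j\cdot-k)$. Use (4.2) with $r^0=r_t$. For small $\varepsilon$, we have $F\in\mathcal M_{\mathcal C}$.

For $h,h'\in\mathcal H$ and small $|u|$,
$$h'(bUv_h+uU\zeta_h)=h'(bUv_h)+\alpha_{h'h}u+\gamma_{h'h}|u|,$$
where $\gamma_{h'h}\ge0$ by convexity and $\gamma_{hh}>0$ by construction. The linear terms integrate to zero against $\varphi$. Write $m_\iota=\int|z|\,d\mu_\iota$. Under $\mu_\iota$ we obtain
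$$\int h'(F)=\int h'(F_t)+\varepsilon\gamma_{h'}m_\iota+O_P(\varepsilon2^{-j/2}),\qquad\gamma_{h'}=\|\varphi\|_1\sum_h\gamma_{h'h}|A_h|>0 .$$
For small $\varepsilon$, the intermediate value theorem gives $t\in(0,1)$ such that
$$\max_h\Big(\int h(F_t)+\varepsilon\gamma_h\frac{m_0+m_1}2-\beta_h\Big)=0 .$$

Recall that $m_1-m_0\gtrsim\delta$. Under $\mu_0$, with probability tending to one, all constraints hold, and so $F\in\mathcal M_0$. Under $\mu_1$, with probability tending to one, some constraint is violated by at least a constant times $\varepsilon\delta$. Since every $h$ is $1$-Lipschitz, (4.3) follows. □

In [2], only the differences $p_l-q_l$ have to be smooth. Theorem 1 preserves this feature in type I. The next result shows that it characterizes type I.

**Theorem 3.** *Under Assumption 1, suppose that the design is of type II or III. There are $R_0$ and $c_0>0$ such that, for $R\ge R_0$ and every $n$,*
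$$\inf_\Delta\gamma_n\Big(\Delta,\big\{(p,q)\in\Theta(R):\ p-q\in\mathcal B^{s^\star}_{2,\infty}(R),\ d_1(F)\ge c_0\big\}\Big)=1 .$$

*Proof.* In both constructions above, $\psi_k$ perturbs $p$ and $q$ in the same way. Thus $p-q$ is that of the smooth base, whatever $j$ is. Keep $n$ fixed, take $D=6$ and a small constant $\varepsilon$, and let $j\to\infty$. The proof of (4.3) is unchanged, and $\varepsilon\delta$ is now a constant independent of $n$. Lemma 7 bounds the total variation distance by $O(2^j(n2^{-j})^{7/2})\to0$. □

## 5 Appendix

The first lemma is a finite form of Blackwell's criterion [4]. The Minkowski sum in its proof is of the kind studied by Billera and Sturmfels [3].

**Lemma 1.** *There are a finite, possibly empty, family $\mathcal H$ of functions on $\mathbb R^{2M}$ and numbers $\beta_h>h(e)$ with the following properties. Each $h$ is a maximum of finitely many linear forms of norm at most one, and is not linear on $\mathcal C$. A function $F\in\mathcal M_{\mathcal C}$ belongs to $\mathcal M_0$ if and only if $\int h(F)\le\beta_h$ for all $h\in\mathcal H$.*

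*Proof.* For $y\in\mathcal C$, the set $\mathcal P(y)=\{v\ge0:Uv=y\}$ is a polytope by (2.1). For $c\in\mathbb R^M$, linear programming duality gives
$$h_c(y):=\min_{v\in\mathcal P(y)}\langle c,v\rangle=\max\{\langle\lambda,y\rangle:\lambda\in L,\ U^\top\lambda\le c\}.$$
The maximum may be restricted to the finitely many vertices of the dual polyhedron. This restricted maximum extends $h_c$ to $\mathbb R^{2M}$.

The hyperplanes of $L$ spanned by columns of $U$ cut $\mathcal C$ into finitely many closed full-dimensional cones, which we call chambers. Every $h_c$ is linear on every chamber. Indeed, take an optimal basis for a point interior to the chamber. The cone generated by the basic columns has its facets in the cutting hyperplanes, so it contains the whole chamber. The same dual solution is optimal throughout this cone.

Let $y_1,\dots,y_N$ generate the extreme rays of all the chambers. Any $F\in\mathcal M_{\mathcal C}$ can be written $F(x)=\sum_t\alpha_t(x)y_t$ with measurable $\alpha_t\ge0$, using at each $x$ the rays of a single chamber. The $\alpha_t$ are integrable because $\mathcal C$ is pointed. With $A_t=\int\alpha_t$,
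$$\int h_c(F)=\sum_tA_th_c(y_t)=\min\Big\{\langle c,v\rangle:v\in\sum_tA_t\mathcal P(y_t)\Big\}.$$

If $F=Up\in\mathcal M_0$, then $\int h_c(F)\le\int\langle c,p\rangle=\langle c,\mathbf 1\rangle$. Conversely, suppose that this inequality holds for all $c$. By separation, $\mathbf 1=\sum_tA_tv_t$ for some $v_t\in\mathcal P(y_t)$. Then $p=\sum_t\alpha_tv_t$ is a vector of densities with $Up=F$.

The space $\mathbb R^M$ is a finite union of polyhedral cones on each of which all the maps $c\mapsto h_c(y_t)$ are linear. It is therefore enough to check the inequality for finitely many generators $c$, which do not depend on $F$.

Discard those for which $h_c$ is linear on $\mathcal C$, since then $\int h_c(F)=h_c(e)\le\langle c,\mathbf 1\rangle$ automatically. For the others, $h_c(e)<\langle c,\mathbf 1\rangle$. Otherwise the positive vector $\mathbf 1$ would be a minimizer, which forces $c\perp\ker U$ and makes $h_c$ linear. Rescale the remaining $c$ so that the dual vertices have norm at most one, and put $\beta_{h_c}=\langle c,\mathbf 1\rangle$. □

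**Lemma 2.** *For $(p,q)\in\Theta(R)$, the $\mathbb L_2$-distances from $F$ to $\mathcal M_L$, $\mathcal M_{\mathcal C}$ and $\mathcal M_0$ are at most a constant times $\Phi_1$, $\Phi_1+\Phi_2$ and $\Phi_1+\Phi_2+\Phi_3$, respectively.*

*Proof.* Let $(A,\Phi)$ be $(L,\Phi_1)$ or $(\mathcal C,\Phi_1+\Phi_2)$. Consider the polyhedral cone $A^+=\{v\in\mathbb R_+^{2M}:Vv\in A\}$. Hoffman's theorem [11] states that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence the pointwise projection $r'$ of $r$ onto $A^+$ satisfies $\|r-r'\|_2\lesssim\Phi$.

The vector $v=\int r'-\mathbf 1$ satisfies $QVv=0$ and $|v|\lesssim\Phi$. There is $c>0$ such that $\mathbf 1+v'\in A^+$ whenever $QVv'=0$ and $|v'|\le c$. With $t=\min(1,|v|/c)$, the function
$$r''=(1-t)r'+t\mathbf 1-(1-t)v$$
takes values in $A^+$ and has integral $\mathbf 1$. Thus $F''=Vr''\in\mathcal M_A$ and $\|F-F''\|_2\lesssim\Phi$. This proves the first two bounds.

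For $A=\mathcal C$, we also have $\int h(F'')\le\beta_h+u$ for all $h$, with $0\le u\lesssim\Phi_1+\Phi_2+\Phi_3$. If $\mathcal H$ is empty, then $F''\in\mathcal M_0$. Otherwise, put $t'=\min\big(1,u/\min_h(\beta_h-h(e))\big)$. By convexity and Lemma 1, $(1-t')F''+t'e\in\mathcal M_0$, which gives the third bound. □

**Lemma 3.** *(a) The blocks of Section 3 exist for large $n$.*

*(b) Let $(p,q)\in\Theta(R)$. For $I\in\mathcal I_j$, let $\Psi_I$ be a function of finitely many variables $\hat F_b(\varphi)$ with $\varphi$ supported in $I$, affine in the variables of each small block. Then*
$$\operatorname{Var}\sum_I\Psi_I\le\sum_I\mathbb E^*\Psi_I^2 .$$
*Under $\mathbb E^*$, each $\hat F_b(\varphi)$ is replaced by $\langle F,\varphi\rangle+\sqrt d\,B\,W_b(\varphi)$, where the $W_b$ are independent standard white noises.*

*(c) Let $P$ have degree at most $D$, with $|P|\le1$ on $[-1,1]$. If the arguments of $P^\circ$ are independent with second moments at most $9+d$, then $\mathbb E(P^\circ)^2\le(36(9+d))^D$.*

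*Proof.* (a) Assign the indices to the blocks independently, with probabilities equal to the shares. The matrix of a block has mean $\varpi\sum_iw_iw_i^\top\succeq\varpi KnV$. The squared Frobenius deviations, summed over the blocks, have mean at most $\sum_i|w_i|^4\le2n$. Some assignment therefore has all deviations at most $\sqrt{2n}\le\frac12\varpi Kn$. All these matrices vanish on $\ker V$, and the claim follows.

(b) Choose an orthonormal basis of the span of the functions involved. Let $\xi_b$ be the centered coordinate vector of $\hat F_b$. By (3.1), its covariance is at most $dB^2$ times the identity. The centered statistic has an expansion
$$\sum_{A\ne\emptyset}\Big\langle\Lambda_A,\bigotimes_{b\in A}\xi_b\Big\rangle$$
over sets $A$ of blocks. Its terms are uncorrelated, with variances at most $(dB^2)^{|A|}|\Lambda_A|^2$. Equality holds in the white noise model, in which the $\Psi_I$ are independent.

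(c) By Bernstein's inequality for polynomials, $|P|\le(1+\sqrt2)^D$ on the unit circle. The coefficients of $P$ are thus at most $3^D$ in modulus, and their absolute values sum to at most $6^D$. The triangle inequality in $\mathbb L_2$ concludes the proof. □

**Lemma 4.** *Let $D\ge6$. The constants in this lemma are absolute.*

*(a) There are points $x_1,\dots,x_{2D}\in[-1,1]$ and polynomials $\chi_k$ of degree at most $D$ such that, on $[-1,1]$,*
$$\chi_k\ge0,\qquad\sum_k\chi_k=1,\qquad\sum_k\chi_k(x)(x-x_k)^2\lesssim D^{-2}.$$

*(b) For $\kappa\in\{1,2\}$, there are laws $\mu_0,\mu_1$ on $[-1,1]$ with the same first $D$ moments and with second moment $O(D^{-2\kappa})$, such that:*

- *for $\kappa=2$, $\mu_0$ is carried by $[0,1]$ and $\int z_-\,d\mu_1\gtrsim D^{-2}$;*
- *for $\kappa=1$, $\int|z|\,d\mu_1-\int|z|\,d\mu_0\gtrsim D^{-1}$.*

*Proof.* With $k=\lfloor D/3\rfloor$, consider the Jackson kernel
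$$g(u)=\Big(\frac{\sin(ku/2)}{k\sin(u/2)}\Big)^6 .$$
It is an even trigonometric polynomial of degree at most $D-3$ with non-negative Fourier coefficients $\hat g(v)$. It satisfies $g(0)=1$, $\hat g(0)\asymp1/D$, and $0\le g(u)\lesssim(1+D|u|)^{-6}$ on $[-\pi,\pi]$. We use the grid $u_t=\pi t/N$, $-N<t\le N$, which integrates exactly all trigonometric polynomials of degree less than $2N$.

(a) Take $N=D$, the points $\cos u_t$, and
$$\chi_t(\cos\alpha)=\frac{g(u_t-\alpha)+g(u_t+\alpha)}{4D\,\hat g(0)} .$$
These are non-negative polynomials in $\cos\alpha$ that sum to one. Moreover, $(\cos u_t-\cos\alpha)^2\le4\sin^2((u_t\pm\alpha)/2)$ for either sign, and $g(u)\sin^2(u/2)$ has mean $O(D^{-3})$. This gives the last bound.

(b) Take $N=2D$. For every trigonometric polynomial $P$ of degree at most $D$, we have $\sum_t(-1)^tg(u_t)P(u_t)=0$, because $gP$ has degree less than $N$. Consider the measures with masses $g(u_t)$ at $u_t$, for odd $t$ and for even $t$. They have the same total mass $Z\asymp1$. After normalization, they have the same trigonometric moments up to order $D$, and fourth moments $O(D^{-4})$.

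For $\kappa=2$, let $\mu_0$ and $\mu_1$ be the laws of $z=\sin^2(u/2)-\sin^2(u_1/2)$ under the odd and the even measure. Under the first, $z\ge0$. The second gives mass $1/Z$ to $-\sin^2(\pi/(4D))$.

For $\kappa=1$, let $\mu_0$ and $\mu_1$ be the laws of $z=\sin u$ under the even and the odd measure. With $\Psi(u)=g(u)|\sin u|$,
$$Z\int|z|\,d(\mu_1-\mu_0)=-\sum_t(-1)^t\Psi(u_t)=-2N\sum_{l\text{ odd}}\hat\Psi(lN).$$
The Fourier coefficient of $|\sin u|$ at frequency $v$ is $2/(\pi(1-v^2))$ for even $v$, and zero for odd $v$. As $\deg g<N$, all the $\hat\Psi(lN)$ in the sum are non-positive. Since $\sum_{v\text{ even}}\hat g(v)=(g(0)+g(\pi))/2\ge\frac12$, we also have $\hat\Psi(N)\le-1/(4\pi N^2)$. This proves the claim. □

**Lemma 5.** *With probability tending to one uniformly on $\Theta(R)$, the following statements hold for all the indices used in Section 3.*

*(a) $|T_j-\langle QF,\tilde G_j\rangle|\le t_j$.*

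*(b) $|\tilde\theta_I-\theta_I|\le B$. If no $\tilde\theta_I$ is below $-B$, then $|S_{j,\nu}-\bar S_{j,\nu}|\le1$, where*
$$\bar S_{j,\nu}=2^{-j}\sum_{I\in\mathcal I_j}1_{\{\tilde\theta_I\le B\}}\mathcal T_D(1-\theta_I/B).$$

*(c) $H_{j,h}\le\int h(F)+\epsilon_j$, and $\int h(F)-H_{j,h}\lesssim\epsilon_j+\|F-\Pi_jF\|_2$.*

*Proof.* For a large block, Bernstein's inequality and (3.1) give
$$\mathbb P\Big(|\tilde F_b(\varphi)-\langle F,\varphi\rangle|>c_1\big(\|\varphi\|_2\sqrt{x/n}+\|\varphi\|_\infty x/n\big)\Big)\le2\exp(-x).\tag{5.1}$$
Apply this conditionally on the first block, with $\varphi=\tilde G_j$ and $x=x_n$. There are $O(\ln n)$ levels and $\tilde G_j$ takes values in $L^\perp$, so (a) follows.

Now take $x=3\ln n$. For $j\in\mathcal J_n$, the threshold in (5.1) is at most $B$ whenever $\|\varphi\|_2\le1$ and $\|\varphi\|_\infty\le\sqrt{2m}\,2^{j/2}$. A union bound over $O(nD^d)$ events shows that, with probability tending to one,
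$$|\tilde\theta_I-\theta_I|\le B,\quad|\tilde F_1(\phi_{I,\alpha})-\langle F,\phi_{I,\alpha}\rangle|\le B,\quad|\tilde F_2(\lambda_{I,k})-\langle F,\lambda_{I,k}\rangle|\le B2^{-j/2}.\tag{5.2}$$
From now on we condition on the large blocks and assume (5.2).

For (b), the conditional mean of $S_{j,\nu}$ is $\bar S_{j,\nu}$. If no $\tilde\theta_I$ is below $-B$, the retained intervals satisfy $|1-\theta_I/B|\le3$. Lemma 3 bounds the conditional variance by $2^{-j}C_0^D\le n^{-\eta/2}$. Chebyshev's inequality and a union bound give (b).

For (c), put $x_{I,\alpha}=(\langle F,\phi_{I,\alpha}\rangle-\tilde F_1(\phi_{I,\alpha}))/B\in[-1,1]$. The numbers $\chi_{I,k}=\prod_\alpha\chi_{k_\alpha}(x_{I,\alpha})$ form a probability vector in $k$, and the conditional mean of $H_{j,h}$ is
$$\bar H=\sum_I\sum_k\chi_{I,k}\langle F,\lambda^*_{I,k}\rangle .$$
By (5.2) and the definitions of $\lambda^*_{I,k}$ and $h$,
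$$\langle F,\lambda_{I,k}\rangle\le\langle F,\lambda^*_{I,k}\rangle\le\int_Ih(F),\qquad|\langle F,\lambda^*_{I,k}-\lambda_I\rangle|\le4B2^{-j/2}.\tag{5.3}$$
In particular, $\bar H\le\int h(F)$.

In the other direction, $\langle\partial h(y'),y\rangle\ge h(y)-2|y-y'|$ for all $y,y'$. Lemma 4(a) therefore gives
$$\int h(F)-\bar H\le2\sum_{I,k}\chi_{I,k}\int_I|F-F_{I,k}|\lesssim\|F-\Pi_jF\|_2+2^{j/2}B/D,$$
and $2^{j/2}B/D\asymp\epsilon_j$.

It remains to bound the variance. The map $P\mapsto P^\circ$ is linear, so $\sum_k\hat\chi_{I,k}=1$. Hence
$$H_{j,h}=\hat F_0\Big(\sum_I\lambda_I\Big)+\sum_I\Psi_I,\qquad\Psi_I=\sum_k\hat\chi_{I,k}\,\hat F_0(\lambda^*_{I,k}-\lambda_I).$$
The first term has variance at most $dB^2$. Each $\Psi_I$ has $(2D)^d\le2^{dD}$ terms, so Lemma 3(c) and (5.3) give
$$\mathbb E^*\Psi_I^2\le C_0^D(16+4d)B^22^{-j}.$$
By Lemma 3(b), the conditional variance of $H_{j,h}$ is $O(n^{\eta/2}B^2)=O(n^{-\eta/2}\epsilon_j^2\ln^2n)$. Thus $|H_{j,h}-\bar H|\le\epsilon_j$ for all $j$ and $h$, with probability tending to one. □

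Local averages alone cannot approximate a smooth function to high order. The next lemma shows that, taken over several levels, they nevertheless control its negative part to that order.

**Lemma 6.** *Let $0<s<m$ and $u=2m+3$. Let $\theta$ be a real function with $\|\theta\|_2\lesssim1$ and $\|\theta-\Pi_i\theta\|_2\lesssim2^{-is}$ for all $i\ge0$. Put $\theta_I=|I|^{-1/2}\int_I\theta$. If*
$$2^{-k}\sum_{I\in\mathcal I_k}(\theta_I)_-^u\le\delta^u\qquad\text{for }j\le k\le(1+s)j,$$
*then $\|\theta_-\|_2\lesssim2^{-js}+2^{j/2}\delta$.*

*Proof.* Let $P=\Pi_j\theta$, and let $v_J=\|P_-\|_{\mathbb L_2(J)}$ for $J\in\mathcal I_j$. It suffices to bound $\sum_Jv_J^2$, and we consider only cells with $v_J>0$.

Among the at most $m$ maximal subintervals of $J$ on which $P<0$, let $N_J$ carry the largest part of $v_J^2$. Put $\mu_J=\sup_{N_J}|P|$, so that $v_J^2\le m|N_J|\mu_J^2$. Markov's inequality gives $|P'|\le2m^2\mu_J/|N_J|$ on $N_J$. Hence $P\le-\mu_J/2$ on a dyadic interval $I_J\subset N_J$ with $|I_J|\ge|N_J|/(16m^2)$. It follows that
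$$v_J\lesssim(\theta_{I_J})_-+\|\theta-P\|_{\mathbb L_2(J)}.\tag{5.4}$$

Define the depth $\ell$ of $J$ by $|I_J|=2^{-j-\ell}$. If $2^\ell>16m^2$, then $N_J$ is shorter than $J$, so $P$ vanishes at an endpoint of $N_J$. Markov's inequality on $J$ then gives $\mu_J\lesssim2^{-\ell}\sup_J|P|$, and therefore
$$v_J^2\lesssim2^{-3\ell}\|P\|^2_{\mathbb L_2(J)}.\tag{5.5}$$
This bound is trivial when $2^\ell\le16m^2$. By (5.5), the cells of depth $\ell>sj$ contribute $O(2^{-3sj})$ in total.

Fix $\ell\le sj$ and put $i=j-\lfloor\ell/m\rfloor\ge0$. Call a cell $J$ of depth $\ell$ *exceptional* if $2^\ell\le16m^2$, or if the polynomial that coincides with $\Pi_i\theta$ on $J$ is non-zero and has a complex root within distance $2^{-j}$ of $J$. As $\Pi_i\theta$ has $2^i$ polynomial pieces, there are $O(2^{j-\ell/m})$ exceptional cells of depth $\ell$. By Hölder's inequality, they satisfy
$$\sum_J(\theta_{I_J})_-^2\lesssim\big(2^{j-\ell/m}\big)^{1-2/u}\big(2^{j+\ell}\delta^u\big)^{2/u}=2^j\delta^2\,2^{-\ell/(um)} .$$
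Summing over $\ell$ and using (5.4), we see that all exceptional cells together contribute $O(2^j\delta^2+2^{-2js})$.

On a non-exceptional cell, $|\Pi_i\theta|$ varies by a factor of at most $2^m$, whereas $P$ has a zero. Thus $\sup_J|\Pi_i\theta|\le2^m\sup_J|P-\Pi_i\theta|$, and so $\|P\|_{\mathbb L_2(J)}\lesssim\|P-\Pi_i\theta\|_{\mathbb L_2(J)}$. By (5.5), the non-exceptional cells of depth $\ell$ contribute
$$O(2^{-3\ell}2^{-2is})=O(2^{-2js}2^{-\ell}).$$
Summing over $\ell$ completes the proof. □

**Lemma 7.** *Let $r^0$ be a vector of densities. Let $A_k$ be at most $2^j$ disjoint sets of measure at most $2^{1-j}$, on which the components of $r^0$ lie between two positive constants. Let the $\psi_k$ be uniformly bounded, supported in $A_k$, and of zero integral. Let $\mu_0,\mu_1$ be laws on $[-1,1]$ with the same first $D$ moments. For small $\varepsilon$, the two mixtures defined by (4.2) are at total variation distance at most*
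$$2^j\sum_{t>D}\big(C_2\,\varepsilon^2n2^{-j}/t\big)^{t/2},$$
*where $C_2$ depends only on the stated bounds.*

*Proof.* Record which $A_k$, if any, contains each observation, together with the values of the observations outside all the $A_k$. Since $\int\psi_k=0$, the law of this record does not depend on $z$. Given the record, both mixtures are products over $k$. It is therefore enough to sum the expected total variation distances of the factors.

Suppose that $A_k$ contains $N_k$ observations. Their conditional likelihood ratio with respect to $z_k=0$ is
$$\prod_i(1+\varepsilon z_k\xi_i)=\sum_t(\varepsilon z_k)^t\,\Sigma_t,\qquad\xi_i=\frac{\langle w_i,\psi_k(X_i)\rangle}{\langle w_i,r^0(X_i)\rangle},$$
where $\Sigma_t$ is the $t$-th elementary symmetric polynomial in the $\xi_i$.

Under $z_k=0$, the $\xi_i$ are conditionally independent, centered and bounded by a constant $c$. Consequently
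$$\mathbb E\Sigma_t^2\le c^{2t}\,\mathbb E\binom{N_k}t\le\frac{(c^2\,\mathbb EN_k)^t}{t!}\le\big(C_2n2^{-j}/t\big)^t .$$
The terms with $t\le D$ cancel between the two mixtures. The factor thus contributes at most $\sum_{t>D}\varepsilon^t\,\mathbb E|\Sigma_t|$, which gives the result. □

*Proof of Proposition 2.1.* (1) Suppose that $E_1\subset E_2$. If $F=(P_1p,P_2q)$ takes values in $L$, then $P_1p=P_1P_2q=P_1q$, so $F=Uq$. Thus $\mathcal M_0=\mathcal M_L$. A small zero-mean perturbation of $p=q=\mathbf 1$, applied to $p$ alone in a direction of $E_1$, leaves $\mathcal M_L$. The type is therefore I.

(2) The case $\max(M_1,M_2)=M$ follows from (1).

Suppose that $\max(M_1,M_2)<M\le M_1+M_2$, so that $U$ is injective. If $F\in\mathcal M_{\mathcal C}$, then $F=Up$ with $p\ge0$. The identity $U\int p=e$ forces $\int p=\mathbf 1$, and hence $\mathcal M_0=\mathcal M_{\mathcal C}$.

Let $v=(-b,1,\dots,1)$ with $b>0$ small. The last $M-1$ columns of $P_1$ span $E_1$, and those of $P_2$ span $E_2$. So $Uv=V\bar r$ for some $\bar r\ge0$, although $Uv\notin\mathcal C$. Take $r=\mathbf 1+t(x)(\bar r-\mathbf 1)$, where $t$ has zero integral, equals $1$ on a short interval, and is a small negative constant elsewhere. Then $Vr\in\mathcal M_L\setminus\mathcal M_{\mathcal C}$, and the type is II.

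Suppose now that $N=M_1+M_2<M$, so that $L=E_1\times E_2$. Any $N+1\ge3$ columns $u_l$ of $U$ satisfy a linear relation with non-zero coefficients, two of which have the same sign. Let $\nu\in L$ be non-zero and orthogonal to the other $N-1$ columns. Then $\langle\nu,u_l\rangle$ takes both signs, and it vanishes for exactly $N-1\ge\max(M_1,M_2)$ indices.

Let $v_l$ be $1$, $\frac12$ or $0$ according as $\langle\nu,u_l\rangle$ is positive, zero or negative. Both $Uv$ and $e-Uv$ are positive combinations of spanning families, so they are interior to $\mathcal C$. Put $y=Uv+b\nu$ with $b>0$ small. By general position, we can write $y=V(v',v'')$ with $v',v''\in[0,1]^M$, by modifying only the coordinates equal to $\frac12$.

The function $F$ equal to $2y$ on $[0,\frac12]$ and to $2(e-y)$ on $(\frac12,1]$ therefore belongs to $\mathcal M_{\mathcal C}$. If it were $Up$ for a vector of densities $p$, we would have
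$$\langle\nu,y\rangle=\sum_l\langle\nu,u_l\rangle\int_0^{1/2}p_l\le\langle\nu,Uv\rangle,$$
which is false. The type is III.

(3) Here $F$ is a linear image of the pair $(f,g)$. In these coordinates, merging components with the same ratio $\sigma_l/\omega_l$ changes none of $\mathcal M,\mathcal M_0,L,\mathcal C$. After merging, the weights are in general position with $M_1=M_2=1$, and (2) applies. □
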